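\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\allowdisplaybreaks

\title[Sequential universal approximation in Fr\'echet spaces]{Sequential universal approximation in Fr\'echet spaces and an independence result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\NN}{\mathfrak N}
\newcommand{\cc}{\mathfrak c}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
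\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}


\begin{document}

\begin{abstract}
Benth, Detering and Galimberti showed that neural networks on a real Fr\'echet space $\X$, with a bounded separating activation function, approximate any continuous functional on a given compact set. We determine when a single sequence of networks converges on all compact sets at once. If $\X$ is separable, such a sequence exists for every separating activation function. Among separable spaces, it exists for every discriminatory activation function if and only if $\X$ has a base of neighbourhoods that are closed for one continuous norm; one explicit bounded activation function fails on all other spaces. Without separability the answer can depend on the axioms of set theory. On the space $BV$ of functions of bounded variation, and for discriminatory activation functions that depend on finitely many linear functionals, sequential universal approximation is equivalent to a combinatorial property of the continuum. It holds under the continuum hypothesis, and it is independent of ZFC if ZFC is consistent. On the space of c\`adl\`ag paths with the supremum norm it fails for every activation function.
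\end{abstract}
\maketitle

\section{Introduction}

On $\R^d$ the universal approximation theorem has two equivalent forms. Let $\beta:\R\to\R$ be continuous and not a polynomial, and let $f\in C(\R^d;\R)$. The first form says that on a given compact set, $f$ is approximated to any accuracy by a network $\sum_j c_j\beta(a_j^\top x+t_j)$; see Cybenko \cite{Cyb}, Hornik, Stinchcombe and White \cite{HSW} and Leshno {\it et al.} \cite{LLPS}. The second form says that there is one sequence of networks which converges to $f$ uniformly on every compact set. One passes from the first form to the second by exhausting $\R^d$ with balls. In the second form nothing about the inputs has to be known when the networks are chosen.

Benth, Detering and Galimberti \cite{BDG} extended the first form to an arbitrary Fr\'echet space $\X$, separable or not. Their activation function is a continuous map $\sigma:\X\to\X$, and their networks are the elements of
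\[
\NN(\sigma):=\Span\{\mathcal N_{\ell,A,b};\ \ell\in\X',\,A\in\mathcal L(\X),\,b\in\X\},\qquad
\mathcal N_{\ell,A,b}(x):=\langle\ell,\sigma(Ax+b)\rangle .
\]
They prove that $\NN(\sigma)$ is dense in $C(\X;\R)$ if $\sigma$ is {\em discriminatory}, and that $\sigma$ is discriminatory if it is bounded and has a sigmoid-like {\em separating property}. They also point out that $C(\X;\R)$ is in general not a Fr\'echet space. Indeed, an infinite dimensional $\X$ is not exhausted by countably many compact sets, and density need not produce convergent sequences.

In this paper we ask how far their theorem can be improved to the second form. Call $\sigma$ {\em sequentially universal} if every $f\in C(\X;\R)$ is the limit, uniformly on each compact set, of one sequence from $\NN(\sigma)$. We first characterize the real Fr\'echet spaces on which all separating activation functions are sequentially universal. Every separable space is among them, and no basis or approximation property is needed.

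The separating property cannot simply be replaced by the discriminatory property. On a separable space $\X$, all discriminatory activation functions are sequentially universal if and only if $\X$ has a base of neighbourhoods which are closed for a single continuous norm. This holds for Banach spaces and for the Schwartz space. It fails for $\R^\N$, $C(\R)$ and $C^\infty(\R)$. On every space where it fails, the bounded activation function built from $\beta(t)=\sin((1+t)e^{t^2})$ gives networks that are dense but not sequentially dense.

Our main result concerns non-separable spaces, such as the space $BV(\Omega)$ of functions of bounded variation, a standard model for images. Let $\sigma$ be discriminatory and depend on finitely many linear functionals. The basic example from \cite{BDG} is $\sigma(x)=\beta(\psi(x))z$ with a sigmoid $\beta$. We prove that $\sigma$ is sequentially universal on $BV(\Omega)$ if and only if
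\begin{quote}
for every $k$, each subset of $\R^k$ is a countable intersection of countable unions of products $B_1\times\dots\times B_k$ of arbitrary sets $B_i\subset\R$.
\end{quote}
This statement follows from the continuum hypothesis, and its negation is consistent with ZFC. So, assuming that ZFC is consistent, the second form of the universal approximation theorem on $BV(\Omega)$ can be neither proved nor refuted for these networks. On $BV(0,1)$ the undecidability already occurs for one definable $1$-Lipschitz functional. The same equivalence holds on the space of finite measures. Finally, on the space $D[0,1]$ of c\`adl\`ag paths with the supremum norm, no activation function at all is sequentially universal.

{\bf Related literature:} The approximation theorems of Galimberti \cite{Gal} and Ismailov \cite{Ism} cover more general input spaces than \cite{BDG}, with networks that depend on the compact set. Cuchiero, Schmocker and Teichmann \cite{CST} obtain global results relative to a weight with compact sublevel sets. A sequence independent of the compact set was constructed by Schwab, Stein and Zech \cite{SSZ} for encoder-decoder networks between separable Hilbert spaces. The closest work to ours is G\"odeke and Fernsel \cite{GF}. They prove the sequential statement for encoder-decoder networks when the identity is a limit of encoder-decoder pairs. This includes separable normed spaces with the bounded approximation property and Fr\'echet spaces with a Schauder basis. They also show that $C(\X;\R)$ has dense subsets that are not sequentially dense whenever the metric space $\X$ is not hemicompact. Their encoders may be non-linear, while the first operation of a network in $\NN(\sigma)$ is affine, and Theorem~\ref{thm:CN} shows that this restriction matters. To our knowledge, necessary and sufficient conditions for the networks of \cite{BDG}, and the non-separable case, have not been treated before.

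Our results for separating activation functions use the uniform approximation theorem on all of $\R^d$ of van Nuland \cite{vN}, which has a forerunner in Ito \cite{Ito}. The question which sets are generated by rectangles goes back to Ulam; see Kunen \cite{Kun}, Rao \cite{Rao}, Miller \cite{Mil} and Larson {\it et al.} \cite{LMSW}. We prove no new consistency result about it, and rely on \cite{Mil}. The link between rectangles and $\ell^1(\kappa)$ is due to Fremlin \cite{Fre80}, who used it to compare the cylindrical and the Borel $\sigma$-algebra; see also Avil\'es, Plebanek and Rodr\'iguez \cite{APR}. Those results concern measurability, which allows transfinitely iterated pointwise limits. Here we need a single limit, uniform on compact sets. An independence result of a different kind in machine learning, about learnability, is due to Ben-David {\it et al.} \cite{BHMSY}.

The paper is organized as follows. Section~\ref{sec:abstract} proves the general criterion, Theorem~\ref{thm:criterion}, and applies it to separable spaces. Section~\ref{sec:CN} treats discriminatory activation functions. Section~\ref{sec:nonsep} deals with non-separable spaces and contains the independence result, Theorem~\ref{thm:BV}. Sections~\ref{sec:codomain} and~\ref{sec:multi} carry the criterion over to Banach space valued maps with separable range and to networks with several layers.

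\section{An abstract sequential approximation result}\label{sec:abstract}

Throughout, $\X\neq\{0\}$ is a real Fr\'echet space, and an {\em activation function} is a continuous map $\sigma:\X\to\X$. For compact $K\subset\X$ we put $q_K(f):=\sup_{x\in K}\abs{f(x)}$. We write $f_n\to f$ if $q_K(f_n-f)\to0$ for every compact $K$.

We recall three notions from \cite{BDG}. The function $\sigma$ is {\em bounded} if each continuous seminorm is bounded on $\sigma(\X)$. It is {\em discriminatory} if the only regular signed Borel measure on a compact subset of $\X$ that annihilates $\NN(\sigma)$ is zero. It is {\em separating} if there are $\psi\in\X'\setminus\{0\}$ and $u_+,u_-,u_0\in\X$ such that, as $\lambda\to\infty$, $\sigma(\lambda x)$ tends to $u_+$, $u_-$ or $u_0$ according as $\psi(x)$ is positive, negative or zero, and if moreover $u_+\notin\Span\{u_0,u_-\}$ or $u_-\notin\Span\{u_0,u_+\}$. In particular $u_+\ne u_-$. By \cite[Thms.~2.3 and 2.8]{BDG}, a bounded separating $\sigma$ is discriminatory, and for a discriminatory $\sigma$ the space $\NN(\sigma)$ is dense in $C(\X;\R)$ with respect to the seminorms $q_K$.

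\begin{definition}
An activation function $\sigma$ is sequentially universal if for every $f\in C(\X;\R)$ there are $N_n\in\NN(\sigma)$ with $N_n\to f$.
\end{definition}

Let $\Gamma\subset\X'$ be a linear subspace. A {\em $\Gamma$-map} is a map $P=(\gamma_1,\dots,\gamma_m):\X\to\R^m$ with $m\in\N$ and all $\gamma_i\in\Gamma$. A {\em cylinder function} is a function $F\circ P$, where $P$ is an $\X'$-map and $F\in C(\R^m;\R)$. We call $\sigma$ {\em cylindrical} if $\sigma=S\circ P$ for an $\X'$-map $P$ and a continuous $S:\R^m\to\X$. In that case $\NN(\sigma)$ consists of cylinder functions. For example, if $\psi\in\X'\setminus\{0\}$ and $z\in\X\setminus\{0\}$, then
\begin{equation}\label{eq:ramp}
\sigma(x)=\max\{0,\min\{1,\psi(x)\}\}\,z
\end{equation}
is cylindrical, bounded and separating; compare \cite[Ex.~4.4]{BDG}.

\begin{definition}
A $\Gamma$-set is a countable intersection of sets $P^{-1}(C)$, where $P$ is a $\Gamma$-map and $C$ is closed. We say that $\Gamma$ has the covering property if every open set $G\subset\X$ is the union of the interiors of countably many $\Gamma$-sets contained in $G$. The space $\X$ has the covering property if $\X'$ has it.
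\end{definition}

Interiors are always taken in the topology of $\X$. The covering property of a space is invariant under isomorphisms. It passes to closed subspaces, as one sees by intersecting all sets with the subspace.

\begin{theorem}\label{thm:criterion}
For a real Fr\'echet space $\X$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\X$ has the covering property;
\item[(b)] every separating activation function on $\X$ is sequentially universal;
\item[(c)] some cylindrical activation function on $\X$ is sequentially universal.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first is a standard local description of convergence on compact sets.

\begin{lemma}\label{lem:local}
Let $f,f_n\in C(\X;\R)$ and $\eta\ge0$. Suppose that $\limsup_nq_K(f_n-f)\le\eta$ for all compact $K$. Then for every $x\in\X$ and $\varepsilon>\eta$ there are a neighbourhood $U$ of $x$ and $n_0\in\N$ such that
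\begin{equation}\label{eq:local}
\abs{f_n(y)-f(x)}\le\varepsilon,\qquad y\in U,\ n\ge n_0 .
\end{equation}
Conversely, if \eqref{eq:local} can be achieved for every $x$ and every $\varepsilon>0$, then $f_n\to f$.
\end{lemma}
\begin{proof}
If \eqref{eq:local} cannot be achieved, there are $n_1<n_2<\cdots$ and $y_j\to x$ with $|f_{n_j}(y_j)-f(x)|>\varepsilon$. The compact set $K=\{x,y_1,y_2,\dots\}$ then violates the hypothesis. For the converse, shrink $U$ so that $\abs{f-f(x)}\le\varepsilon$ on $U$, and cover a given compact set by finitely many such sets $U$.
\end{proof}

Let $\mathcal R(\Gamma)$ be the closure, in the supremum norm on $\X$, of the span of the constants and the functions $g\circ P$, where $P$ is a $\Gamma$-map and $g\in C_0(\R^m)$. For $\X=\R^d$ and $\Gamma=\X'$ this is the commutative resolvent algebra of \cite{vN}. Since $(g\circ P)(h\circ Q)=(g\otimes h)\circ(P,Q)$, it is a closed unital algebra of bounded functions. By the Weierstrass theorem,
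\begin{equation}\label{eq:calculus}
F(h_1,\dots,h_m)\in\mathcal R(\Gamma)\qquad\text{for all } h_1,\dots,h_m\in\mathcal R(\Gamma),\ F\in C(\R^m;\R).
\end{equation}

\begin{lemma}\label{lem:priority}
If $\Gamma$ has the covering property, then for every $f\in C(\X;\R)$ there are $h_n\in\mathcal R(\Gamma)$ with $h_n\to f$.
\end{lemma}
\begin{proof}
Apply the covering property to $f^{-1}(I)$ for each open interval $I$ with rational endpoints. This gives $\Gamma$-sets $Z_i$ and compact intervals $I_i$, $i\in\N$, with $f(Z_i)\subset I_i$ and with the following property: for every $x$ and $\varepsilon>0$ there is an $i$ such that $x$ is interior to $Z_i$ and $I_i$ has length less than $\varepsilon$.

Every open subset of $\R^m$ is of the form $\{g>0\}$ with $0\le g\in C_0(\R^m)$. Hence $\X\setminus Z_i=\bigcup_j\{w_{ij}>0\}$ for suitable $0\le w_{ij}\in\mathcal R(\Gamma)$. The functions
\[
u_{i,n}:=\max\Big\{0,\,1-n\sum_{j\le n}w_{ij}\Big\}\in\mathcal R(\Gamma)
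\]
take values in $[0,1]$ and equal $1$ on $Z_i$. Each point outside $Z_i$ has a neighbourhood on which $u_{i,n}=0$ for all large $n$.

Let $\pi_i:\R\to I_i$ be the nearest point map. Starting from $h_{n,n}:=0$, define
\[
h_{n,i-1}:=(1-u_{i,n})\,h_{n,i}+u_{i,n}\,\pi_i(h_{n,i}),\qquad i=n,n-1,\dots,1,
\]
and set $h_n:=h_{n,0}$. Then $h_n\in\mathcal R(\Gamma)$ by \eqref{eq:calculus}.

Fix $x$ and $\varepsilon$, and choose $i$ as above. There are a neighbourhood $U\subset Z_i$ of $x$ and $n_0\ge i$ such that $u_{j,n}=0$ on $U$ whenever $n\ge n_0$, $j<i$ and $x\notin Z_j$. Let $y\in U$ and $n\ge n_0$. Both $h_{n,i-1}(y)$ and $f(x)$ lie in $I_i$, so they differ by less than $\varepsilon$. Consider a later step, with index $j<i$. If $x\notin Z_j$, this step does not change the value at $y$. If $x\in Z_j$, then $f(x)\in I_j$, so $\abs{\pi_j(t)-f(x)}\le\abs{t-f(x)}$ for all $t$, and the step does not increase the distance to $f(x)$. Thus $\abs{h_n(y)-f(x)}<\varepsilon$, and Lemma~\ref{lem:local} applies.
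\end{proof}

\begin{lemma}\label{lem:global}
If $\sigma$ is separating, then every $h\in\mathcal R(\X')$ is a limit of elements of $\NN(\sigma)$, uniformly on all of $\X$.
\end{lemma}
\begin{proof}
Choose $v\in\X$ with $\psi(v)=1$ and $\ell\in\X'$ with $\ell(u_+)\neq\ell(u_-)$. The continuous function $\varphi(t):=\langle\ell,\sigma(tv)\rangle$ has distinct finite limits at $\pm\infty$. For such a function, van Nuland \cite[Thm.~2.1]{vN} shows that every $g\in C_0(\R^m)$ is a limit, uniformly on $\R^m$, of linear combinations of the functions $y\mapsto\varphi(a^\top y+t)$, $a\in\R^m$, $t\in\R$. If $P$ is an $\X'$-map and $Ax:=(a^\top Px)v$, then $\varphi(a^\top Px+t)=\mathcal N_{\ell,A,tv}(x)$. This takes care of $g\circ P$, and the choice $a=0$ gives the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Lemmas~\ref{lem:priority} and~\ref{lem:global} show that (a) implies (b). The function \eqref{eq:ramp} shows that (b) implies (c). Assume (c) and let $G$ be open. Since $\X$ is metrizable, $G=\{f>0\}$ for some continuous $f$. Choose cylinder functions $N_n\to f$. Then $Z_i:=\bigcap_{n\ge i}\{N_n\ge1/i\}$ is an $\X'$-set contained in $G$. By Lemma~\ref{lem:local}, each point of $G$ is interior to some $Z_i$.
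\end{proof}

For separable spaces the criterion is easy to check.

\begin{lemma}\label{lem:lindelof}
Let $\X$ be separable. Suppose that $\X$ has a base of neighbourhoods of zero that are closed in the weak topology induced by $\Gamma$. Then $\Gamma$ has the covering property.
\end{lemma}
\begin{proof}
In a separable metrizable space, every union of open sets equals a countable subunion. A set which is open in the weak topology induced by $\Gamma$ is a union of sets $P^{-1}(O)$, with $P$ a $\Gamma$-map and $O$ open. So it is a countable union of such sets, and its complement is a $\Gamma$-set. Hence each point of an open set $G$ is interior to a $\Gamma$-set contained in $G$. Countably many of these interiors cover $G$.
\end{proof}

Closed convex sets are weakly closed, so Lemma~\ref{lem:lindelof} applies to $\Gamma=\X'$.

\begin{corollary}\label{cor:separable}
On a separable real Fr\'echet space, every separating activation function, bounded or not, is sequentially universal.
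\end{corollary}

\section{Approximation without the separating property}\label{sec:CN}

In \cite{BDG} the separating property serves only to verify that $\sigma$ is discriminatory. We now show that for sequences it does more, and we identify the separable spaces on which the difference appears.

\begin{definition}
The space $\X$ satisfies the closed neighbourhood condition {\rm (CN)} if there is a continuous seminorm $p$ on $\X$ such that the $p$-closed neighbourhoods of zero form a base of neighbourhoods of zero.
\end{definition}

Such a $p$ is necessarily a norm. Conditions of this kind are known in the structure theory of Fr\'echet spaces; see Terzio\u{g}lu and Vogt \cite{TV}. Fix $\psi\in\X'\setminus\{0\}$, $z\in\X\setminus\{0\}$ and $v\in\X$ with $\psi(v)=1$. For the rest of the paper, let
\[
\beta(t):=\sin\big((1+t)e^{t^2}\big),\qquad \sigma_*(x):=\beta(\psi(x))\,z .
\]
Let $\mathcal G$ be the span of all functions $x\mapsto G(\beta(\gamma(x)+t))$ with $G\in C([-1,1];\R)$, $\gamma\in\X'$ and $t\in\R$. Clearly $\NN(\sigma_*)\subset\mathcal G$.

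\begin{theorem}\label{thm:CN}
Let $\X$ be a real Fr\'echet space. The activation function $\sigma_*$ is bounded and discriminatory. If $\X$ fails {\rm (CN)}, then there is a continuous $f:\X\to[0,1]$ such that for every sequence $(N_n)$ in $\mathcal G$ there is a compact set $K$ with
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}q_K(N_n-f)>\tfrac15 .
\end{equation}
If $\X$ is separable, the following are equivalent:
\begin{enumerate}
\item[(a)] $\X$ satisfies {\rm (CN)};
\item[(b)] every discriminatory activation function on $\X$ is sequentially universal;
\item[(c)] $\sigma_*$ is sequentially universal.
\end{enumerate}
\end{theorem}

We prepare the proof with three lemmas. For a continuous seminorm $p$, let $\Gamma_p$ be the space of $p$-continuous linear functionals.

\begin{lemma}\label{lem:discr}
If $\Gamma_p$ has the covering property for some continuous seminorm $p$, then every discriminatory $\sigma$ is sequentially universal.
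\end{lemma}
\begin{proof}
Let $f\in C(\X;\R)$. By Lemma~\ref{lem:priority} and the definition of $\mathcal R(\Gamma_p)$, there are cylinder functions $h_n=F_n\circ P_n\to f$, where each $P_n$ is a $\Gamma_p$-map. Let $R_n:P_n(\X)\to\X$ be a linear right inverse of $P_n$, and put $Q_n:=R_nP_n\in\mathcal L(\X)$. Then $h_n\circ Q_n=h_n$. The image of $\{p\le n\}$ under $Q_n$ is a bounded subset of a finite dimensional space, so it has compact closure $K_n$. By density there is $M_n\in\NN(\sigma)$ with $q_{K_n}(M_n-h_n)\le1/n$. Now $N_n:=M_n\circ Q_n$ belongs to $\NN(\sigma)$, and $\abs{N_n-h_n}\le1/n$ on $\{p\le n\}$. Every compact set lies in $\{p\le n\}$ for large $n$, so $N_n\to f$.
\end{proof}

\begin{lemma}\label{lem:weyl}
Let $(a_j,b_j)\in\R^2$, $j=1,\dots,m$, be distinct pairs with $a_j\ne0$. Then the curve $s\mapsto(\beta(a_js+b_j))_{j=1}^m$ is dense in $[-1,1]^m$.
\end{lemma}
\begin{proof}
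Put $\phi(t):=(1+t)e^{t^2}$. For $k\in\mathbb Z^m\setminus\{0\}$ consider $h(s):=\sum_jk_j\phi(a_js+b_j)$. Two different terms have the same exponent $(a_js+b_j)^2$ only if their pairs are negatives of each other. The polynomials $1+t$ and $1-t$ are linearly independent. So collecting terms gives a non-empty sum
\[
h=\sum_rR_r\,e^{Q_r},
\]
where the $R_r$ are non-zero polynomials and the $Q_r$ are distinct squares of non-constant affine functions. The difference of two such squares is not constant. Hence one $Q_r$ exceeds all the others by at least $cs$ for large $s$, with some $c>0$.

The derivatives $h'$ and $h''$ are sums of the same form, with the same $Q_r$ and with non-zero polynomial coefficients. It follows that $|h'(s)|\to\infty$ as $s\to\infty$ and that $h'$ is eventually monotone. An integration by parts shows that $\int_0^Te^{ih(s)}\,ds$ is bounded in $T>0$. By Weyl's criterion, the curve $(\phi(a_js+b_j))_j$, $s\geq0$, is equidistributed in $(\R/2\pi\mathbb Z)^m$, and therefore dense. Taking the sine of each coordinate proves the claim.
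\end{proof}

The next lemma contains the obstruction. If a network is small on one neighbourhood, then the neurons which are discontinuous for the corresponding seminorm contribute little on the whole space.

\begin{lemma}\label{lem:rigid}
Let $N\in\mathcal G$, let $p$ be a continuous seminorm, and suppose that $\abs N\le\varepsilon$ on $x_0+\{p<1\}$. Then there is a $p$-continuous function $N^\flat$ with $|N-N^\flat|\le\varepsilon$ on all of $\X$.
\end{lemma}
\begin{proof}
Since $\mathcal G$ is translation invariant, we may take $x_0=0$. Write
\[
N(x)=\sum_{j=1}^mG_j\big(\beta(\gamma_j(x)+t_j)\big)
\]
with distinct pairs $(\gamma_j,t_j)$. Let $J:=\{j;\ \gamma_j\notin\Gamma_p\}$. If $J$ is empty, take $N^\flat=N$. Otherwise put $P:=(\gamma_1,\dots,\gamma_m)$ and $V:=P(\X)$. Equip $V$ with the seminorm $\bar p(y):=\inf\{p(x);\ Px=y\}$, and let $W$ be its kernel. As $V/W$ is a finite dimensional normed space, $\gamma_j\in\Gamma_p$ holds if and only if the $j$th coordinate vanishes on $W$. A real vector space is not a finite union of proper subspaces. So there is $w\in W$ with $w_j\ne0$ for $j\in J$ and $w_j=0$ for $j\notin J$.

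The affine functions $y\mapsto y_j+t_j$ on $V$ are pairwise distinct. Hence the open set $\{\bar p<1\}$ contains a point $y$ at which their values are pairwise distinct. For every $s\in\R$ we have $\bar p(y+sw)<1$, so $y+sw=Px$ for some $x$ with $p(x)<1$. Therefore, with a constant $c$ that collects the terms $j\notin J$,
\[
\Big|c+\sum_{j\in J}G_j\big(\beta(w_js+y_j+t_j)\big)\Big|\le\varepsilon,\qquad s\in\R .
\]
Lemma~\ref{lem:weyl} now gives $\sum_{j\in J}(\max G_j-\min G_j)\le2\varepsilon$. To obtain $N^\flat$, replace $G_j$ by the constant $\frac12(\max G_j+\min G_j)$ for each $j\in J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CN}]
Boundedness of $\sigma_*$ is clear. Taking $\ell(z)=1$, $Ax=a\gamma(x)v$ and $b=tv$, we see that $\NN(\sigma_*)$ contains $\beta(a\gamma(\cdot)+t)$ for all $\gamma\in\X'$ and $a,t\in\R$. Since $\beta$ is continuous and not a polynomial, the functions $\beta(a\,\cdot+t)$ span a dense subspace of $C(\R;\R)$ by \cite{LLPS}. So a measure $\mu$ on a compact set that annihilates $\NN(\sigma_*)$ also annihilates $e^{\gamma}$ for every $\gamma\in\X'$. By the Stone--Weierstrass theorem, $\mu=0$. Thus $\sigma_*$ is discriminatory.

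To prove \eqref{eq:lower}, choose continuous seminorms $\abs\psi\le p_1\le p_2\le\cdots$ such that the sets $U_i:=\{p_i<1\}$ form a base of neighbourhoods of zero. Put $x_i:=2iv$. The sets $x_i+U_i$ lie in the slabs $\{\abs{\psi-2i}<1\}$, so they form a disjoint, locally finite family. Hence
\[
f(x):=1-\sum_{i=1}^\infty\max\{0,\,1-p_i(x-x_i)\}
\]
is continuous with values in $[0,1]$. Moreover $f(x_i)=0$ and $\{f<1\}=\bigcup_i(x_i+U_i)$.

Suppose that $N_n\in\mathcal G$ and $\limsup_nq_K(N_n-f)\le\frac15$ for every compact $K$. We show that (CN) holds. By Lemma~\ref{lem:local}, for each $i$ there is $k(i)$ such that $\abs{N_n}\le\frac14$ on $x_i+U_{k(i)}$ for all large $n$. Put $p:=p_{k(1)}$. For large $n$, Lemma~\ref{lem:rigid} with $x_0=x_1$ gives $p$-continuous functions $N_n^\flat$ with $|N_n-N_n^\flat|\le\frac14$ on $\X$.

Fix $i$, and let $V_i$ be the $p$-closure of $U_{k(i)}$. For large $n$ we have $|N_n^\flat|\le\frac12$ on $x_i+U_{k(i)}$, and hence on $x_i+V_i$. Therefore $\abs{N_n}\le\frac34$ on $x_i+V_i$, and $f\le\frac34+\frac15<1$ there. The convex set $x_i+V_i$ contains $x_i$ and lies in the disjoint union of the open sets $x_j+U_j$. By connectedness, $V_i\subset U_i$. This is (CN).

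Now let $\X$ be separable. What we have proved shows that (b) implies (c) and that (c) implies (a). Assume (a). Then $\X$ has a base of convex $p$-closed neighbourhoods of zero, namely the $p$-closures of the convex neighbourhoods. By the Hahn--Banach theorem they are closed in the weak topology induced by $\Gamma_p$. Lemmas~\ref{lem:lindelof} and~\ref{lem:discr} give (b).
\end{proof}

\begin{example}
Every Banach space satisfies (CN). A Fr\'echet space with a Schauder basis $(e_k)$ satisfies (CN) if and only if it has a continuous norm $q$. Indeed, let $\Pi_n$ be the basis projections, which are equicontinuous. Then $p:=\sup_nq\circ\Pi_n$ is a continuous norm. The $k$th coefficient functional is bounded by $2p/q(e_k)$, so it belongs to $\Gamma_p$. If the seminorms $p_j$ generate the topology, then so do the seminorms $\sup_np_j\circ\Pi_n$, and the closed balls of the latter are $p$-closed.

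Thus on the Schwartz space every discriminatory activation function is sequentially universal. On the other hand, the separable spaces $\R^\N$, $C(\R)$, $C^\infty(\R)$ and $L^2_{\rm loc}(\R)$ have no continuous norm. On each of them the activation function \eqref{eq:ramp} is sequentially universal and $\sigma_*$ is not.
\end{example}

\begin{remark}
The function $\beta$ is bounded and real analytic, but not Lipschitz. We leave open whether a bounded Lipschitz activation function can take the place of $\sigma_*$ in Theorem~\ref{thm:CN}.
\end{remark}

\section{Approximation on non-separable spaces}\label{sec:nonsep}

Let $\kappa$ be an infinite cardinal. A {\em box} in $\kappa^k$ is a product $B_1\times\dots\times B_k$ of arbitrary subsets of $\kappa$. We write $\cc$ for the cardinality of $\R$, and $\Delta:=\{0,1\}^\N$ for the Cantor space. For $t\in\Delta$, the string of its first $n$ digits is denoted by $t|n$.

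\begin{definition}
The box property $(\mathrm B_\kappa)$ is the following statement: for every $k\in\N$, each subset of $\kappa^k$ is a countable intersection of countable unions of boxes.
\end{definition}

For a Banach space $E$, let $\ell^1(\kappa;E)$ be the space of all $x:\kappa\to E$ with $\norm x:=\sum_\alpha\norm{x(\alpha)}<\infty$.

\begin{theorem}\label{thm:box}
Let $\X$ be a real Banach space which contains an isomorphic copy of $\ell^1(\kappa)$ and is isomorphic to a subspace of $\ell^1(\kappa;E)$, for some separable Banach space $E$. The following are equivalent:
\begin{enumerate}
\item[(a)] $(\mathrm B_\kappa)$ holds;
\item[(b)] $\X$ has the covering property;
\item[(c)] every discriminatory activation function on $\X$ is sequentially universal;
\item[(d)] every bounded Lipschitz function on $\X$ is the pointwise limit of a sequence of cylinder functions.
\end{enumerate}
\end{theorem}

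We first restate the box property in topological terms.

\begin{lemma}\label{lem:inject}
Assume $(\mathrm B_\kappa)$, and let countably many sets $H_j\subset\kappa^{k_j}$ be given. Then there is an injection $\iota:\kappa\to\Delta$ such that each $H_j$ is the preimage of an $F_\sigma$ subset of $\Delta^{k_j}$ under $\iota\times\dots\times\iota$.
\end{lemma}
\begin{proof}
Add the diagonal of $\kappa^2$ to the list. Write the complement of each $H_j$ as a countable intersection of countable unions of boxes. Let $B_1,B_2,\dots$ enumerate the sides of all these boxes, and put $\iota(\alpha):=(1_{B_i}(\alpha))_{i\in\N}$. Each box that we used is the preimage of an open set. So the complement of $H_j$ is the preimage of a $G_\delta$ set. If $\iota(\alpha)=\iota(\alpha')$, then $(\alpha,\alpha')$ and $(\alpha,\alpha)$ have the same image. Since the diagonal is a preimage, $\alpha=\alpha'$.
\end{proof}

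\begin{proof}[Proof of Theorem~\ref{thm:box}]
Lemma~\ref{lem:discr}, with $p$ the norm, shows that (b) implies (c). The activation function \eqref{eq:ramp} shows that (c) implies (d).

Assume (d), and let $H\subset\kappa^k$. Choose vectors $x_{i,\xi}\in\X$, indexed by $1\le i\le k$ and $\xi\in\kappa$, that are equivalent to the unit vector basis of $\ell^1(\{1,\dots,k\}\times\kappa)$. For $\alpha\in\kappa^k$ put $x_\alpha:=\sum_ix_{i,\alpha_i}$. The mutual distances of the $x_\alpha$ are bounded below by a positive constant. So there is a bounded Lipschitz function $f$ with $f(x_\alpha)=1_H(\alpha)$. Let $F_n\circ P_n$ be cylinder functions that converge pointwise to $f$. Then
\[
H=\bigcap_m\bigcup_{n\ge m}H_n,\qquad
H_n:=\big\{\alpha;\ F_n(P_nx_{1,\alpha_1}+\dots+P_nx_{k,\alpha_k})>\tfrac12\big\}.
\]
The set $H_n$ is the preimage of an open set under the map $\alpha\mapsto(P_nx_{i,\alpha_i})_{i=1}^k$, which takes values in a product of $k$ Euclidean spaces. Hence $H_n$ is a countable union of boxes, and (a) follows.

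It remains to show that (a) implies (b). The covering property passes to closed subspaces, so we may assume that $\X=\ell^1(\kappa;E)$. Let $G\subset\X$ be open.

{\em Step 1: a topology on the index set.} Fix a countable dense set $E_0\subset E$. For $k\ge0$, $v\in E_0^k$ and $\alpha\in\kappa^k$, put $[v,\alpha]:=\sum_{i=1}^kv_i1_{\{\alpha_i\}}\in\X$. For rational $r>0$ let
\[
H(v,r):=\{\alpha\in\kappa^k;\ \overline B([v,\alpha],r)\subset G\},
\]
where $\overline B$ denotes a closed ball in $\X$. For $k=0$ the powers $\kappa^0$ and $\Delta^0$ consist of the empty tuple, and $[v,\alpha]=0$. There are countably many sets $H(v,r)$. By Lemma~\ref{lem:inject} we may identify $\kappa$ with a set $\Lambda\subset\Delta$ in such a way that
\[
H(v,r)=\Lambda^k\cap\bigcup_mC_m(v,r)
\]
for compact sets $C_1(v,r)\subset C_2(v,r)\subset\dots\subset\Delta^k$. We regard $\X$ as the subspace of $\ell^1(\Delta;E)$ of functions supported in $\Lambda$, and we define $[v,t]\in\ell^1(\Delta;E)$ for all $t\in\Delta^k$ by the same formula as before.

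{\em Step 2: finite dimensional seminorms.} Choose $\phi_j\in E'$ with $\norm e=\sup_j\abs{\phi_j(e)}$ for all $e\in E$. On $\ell^1(\Delta;E)$ define
\[
\rho_n(x):=\sum_{s\in\{0,1\}^n}\ \max_{j\le n}\Big|\phi_j\Big(\sum_{t\in\Delta:\ t|n=s}x(t)\Big)\Big| .
\]
Thus $\rho_n(x)$ is a norm of $P_nx$, for a bounded linear map $P_n$ into $\R^{n2^n}$. The triangle inequality gives $\rho_n\le\rho_{n+1}\le\norm\cdot$. We have $\rho_n(x)\to\norm x$ for finitely supported $x$, and hence for all $x$. The map $t\mapsto P_n[v,t]$ depends only on $t_1|n,\dots,t_k|n$. So it is locally constant and takes finitely many values.

{\em Step 3: the covering sets.} Fix $v\in E_0^k$, a rational $r>0$ and $m\in\N$. Call a set $I\subset\{1,\dots,k\}$ {\em heavy} if $\sum_{i\notin I}\norm{v_i}\le r$, and write $v_I$, $t_I$ for the corresponding subtuples. Let $C$ be the set of all $t\in\Delta^k$ such that
\begin{enumerate}
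\item[(i)] $t_1|m,\dots,t_k|m$ are pairwise distinct, and
\item[(ii)] $t_I\in C_m(v_I,r)$ for every heavy $I$.
\end{enumerate}
Then $C$ is compact. Define
\[
Z(v,r,m):=\bigcap_n\{x\in\X;\ \rho_n(x-[v,t])\le r\text{ for some }t\in C\}.
\]
The $n$th set on the right is the preimage, under the restriction of $P_n$ to $\X$, of a finite union of closed balls. Hence $Z(v,r,m)$ is an $\X'$-set.

We claim that $Z(v,r,m)\subset G$. For $x\in Z(v,r,m)$, the sets $\{t\in C;\ \rho_n(x-[v,t])\le r\}$ are non-empty, compact and decreasing in $n$. A common point $t$ satisfies $\norm{x-[v,t]}\le r$. Some entries of $t$ may lie outside $\Lambda$, so let $I:=\{i;\ t_i\in\Lambda\}$. The $t_i$ are distinct by (i), and $x$ is supported in $\Lambda$. Therefore
\[
\norm{x-[v_I,t_I]}+\sum_{i\notin I}\norm{v_i}=\norm{x-[v,t]}\le r .
\]
It follows that $I$ is heavy. By (ii), $t_I\in H(v_I,r)$, and so $x\in\overline B([v_I,t_I],r)\subset G$.

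{\em Step 4: the interiors cover $G$.} Let $x\in G$, and choose a rational $r>0$ with $\overline B(x,3r)\subset G$. Choose $k$, $v\in E_0^k$ and $\alpha\in\Lambda^k$ with distinct entries such that $\norm{x-[v,\alpha]}<r$. For heavy $I$ we have $\norm{x-[v_I,\alpha_I]}<2r$, and hence $\alpha_I\in H(v_I,r)$. So $\alpha$ satisfies (i) and (ii) if $m$ is large. Then $Z(v,r,m)$ contains $\overline B([v,\alpha],r)$, and $x$ is an interior point of this ball. As there are only countably many triples $(v,r,m)$, this proves (b).
\end{proof}

\subsection{Functions of bounded variation}

For a non-empty open set $\Omega\subset\R^d$, let $M(\Omega)$ be the space of finite signed Borel measures with the total variation norm. Let $BV(\Omega)$ carry its usual norm $\norm u_{L^1}+\abs{Du}(\Omega)$.

\begin{theorem}\label{thm:BV}
Let $\X=BV(\Omega)$ or $\X=M(\Omega)$, and let $\sigma$ be a cylindrical discriminatory activation function on $\X$, for instance \eqref{eq:ramp}. Then the following are equivalent:
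\begin{enumerate}
\item[(a)] $\sigma$ is sequentially universal;
\item[(b)] every bounded separating activation function on $\X$ is sequentially universal;
\item[(c)] $(\mathrm B_\cc)$ holds.
\end{enumerate}
These statements are true under the continuum hypothesis and under Martin's axiom. If {\rm ZFC} is consistent, they are independent of {\rm ZFC}.
\end{theorem}

The set theory that we need is collected in the next lemma. Part (i) is essentially known, see \cite{Kun,Rao} for $k=2$ and \cite{LMSW} for higher dimensions. We include a proof, because the exact form of the representation matters here. Part (ii) is an immediate consequence of a theorem of Miller. Fix a universal analytic set $\mathcal U\subset\Delta\times\Delta$, that is, an analytic set whose sections $\{t;\ (s,t)\in\mathcal U\}$ run through all analytic subsets of $\Delta$; see Kechris \cite{Kec}.

\begin{lemma}\label{lem:sets}
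\begin{enumerate}
\item[(i)] $(\mathrm B_{\aleph_1})$ holds, and Martin's axiom implies $(\mathrm B_\cc)$.
\item[(ii)] If {\rm ZFC} is consistent, then so is {\rm ZFC} together with the statement that $\mathcal U$ does not belong to the $\sigma$-algebra generated by the boxes in $\Delta\times\Delta$. This statement implies that $(\mathrm B_\cc)$ fails.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\kappa=\aleph_1$, or let $\kappa=\cc$ and assume Martin's axiom. For $g,g'\in\N^\N$, write $g\le^*g'$ if $g(n)\le g'(n)$ for all large $n$. This relation is an $F_\sigma$ set. We use two facts. First, every subset of $\N^\N$ of cardinality less than $\kappa$ is bounded for $\le^*$. Second, in a separable metric space of cardinality less than $\kappa$, every subset is an $F_\sigma$ set. Both are elementary for $\kappa=\aleph_1$, and both are standard consequences of Martin's axiom for $\kappa=\cc$; see \cite{MS,Fre84}.

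By the first fact we can choose $g_\xi\in\N^\N$, $\xi<\kappa$, recursively so that $g_\xi+1\le^*g_\zeta$ whenever $\xi<\zeta$. Then the $g_\xi$ are distinct, and $\xi\le\zeta$ holds if and only if $g_\xi\le^*g_\zeta$. Let $H\subset\kappa^k$. Let $F\subset\Delta\times(\N^\N)^k$ be an $F_\sigma$ set whose sections run through all $F_\sigma$ subsets of $(\N^\N)^k$ \cite[Thm.~22.3]{Kec}. By the second fact, for each $\zeta<\kappa$ there is $y_\zeta\in\Delta$ such that
\[
\alpha\notin H\iff(y_\zeta,g_{\alpha_1},\dots,g_{\alpha_k})\in F\qquad\text{whenever }\alpha_1,\dots,\alpha_k\le\zeta .
\]
Thus $\alpha\notin H$ if and only if there is a $j$ such that $g_{\alpha_i}\le^*g_{\alpha_j}$ for all $i$ and $(y_{\alpha_j},g_{\alpha_1},\dots,g_{\alpha_k})\in F$. So $H$ is the preimage of a $G_\delta$ subset of $(\Delta\times\N^\N)^k$ under the $k$-fold product of the map $\xi\mapsto(y_\xi,g_\xi)$. Preimages of open sets under this product map are countable unions of boxes.

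(ii) Miller \cite{Mil} proved that it is consistent with ZFC that no countably generated $\sigma$-algebra on $\Delta$ contains all analytic sets. Suppose that $\mathcal U$ lies in the $\sigma$-algebra generated by the boxes. Then it lies in the $\sigma$-algebra generated by countably many of them. All its sections then lie in the $\sigma$-algebra generated by the countably many sides, which is impossible in Miller's model. The last assertion holds because $\Delta$ has cardinality $\cc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BV}]
We check the hypotheses of Theorem~\ref{thm:box} with $\kappa=\cc$. Let $(\nu_\xi)$ be a maximal family of mutually singular Borel probability measures on $\Omega$. It has at most $\cc$ members. By the Lebesgue decomposition and maximality, $M(\Omega)$ is isometric to the $\ell^1$-sum of the spaces $L^1(\nu_\xi)$. Each of these is separable, and so embeds isometrically into $C[0,1]$. Hence $M(\Omega)$, and each of its finite powers, embeds into $\ell^1(\cc;C[0,1])$. The map $u\mapsto(u\,dx,\partial_1u,\dots,\partial_du)$ embeds $BV(\Omega)$ isomorphically into $M(\Omega)^{d+1}$.

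The Dirac measures span a copy of $\ell^1(\cc)$ in $M(\Omega)$. For $BV(\Omega)$, take a closed ball $\overline B(x_0,2r)\subset\Omega$ and consider the indicator functions of the balls $B(x_0,s)$, $r\le s\le2r$. They are bounded in $BV(\Omega)$. Their derivatives are concentrated on disjoint spheres and have total variations bounded below. So they span a copy of $\ell^1(\cc)$.

By Theorem~\ref{thm:box}, (c) implies that all discriminatory activation functions are sequentially universal, which gives (a) and (b). Each of (a) and (b) provides a cylindrical sequentially universal activation function. This gives condition (d) of Theorem~\ref{thm:box}, and hence (c). The remaining assertions follow from Lemma~\ref{lem:sets} and the relative consistency of the continuum hypothesis.
\end{proof}

\begin{example}
The independence can be seen on a single functional on $BV(0,1)$. For $s,t\in\Delta$ put
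\[
\tau(s):=\tfrac18+\sum_{i\ge1}s_i4^{-i}\in(0,\tfrac12),\qquad u_{s,t}:=1_{(\tau(s),\,1-\tau(t))},
\]
and define the $1$-Lipschitz functional
\[
f(u):=\min\Big\{1,\ \inf_{(s,t)\in\mathcal U}\norm{u-u_{s,t}}_{BV}\Big\}.
\]
Let $\sigma$ be as in Theorem~\ref{thm:BV}. Under the continuum hypothesis there are $N_n\in\NN(\sigma)$ with $N_n\to f$.

On the other hand, distinct functions $u_{s,t}$ are at distance at least $2$, so $f(u_{s,t})=1-1_{\mathcal U}(s,t)$. Each $u_{s,t}$ is the sum of $1_{(\tau(s),1/2]}$ and $1_{(1/2,1-\tau(t))}$. Hence, for every cylinder function $N$, the map $(s,t)\mapsto N(u_{s,t})$ is measurable for the $\sigma$-algebra generated by the boxes. This property is preserved by pointwise limits of sequences. In the model of Lemma~\ref{lem:sets}(ii), $f$ is therefore not even a pointwise limit of a sequence from $\NN(\sigma)$.
\end{example}

\subsection{Additional examples of non-separable spaces}

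On some spaces the question is settled in ZFC. By Theorem~\ref{thm:box} and Lemma~\ref{lem:sets}(i), every discriminatory activation function on $\ell^1(\aleph_1)$ is sequentially universal. So separability is not necessary in Corollary~\ref{cor:separable}. At the other extreme, there is a classical space on which no choice of $\sigma$ helps.

\begin{proposition}\label{prop:D}
Let $\X=D[0,1]$ be the space of c\`adl\`ag functions with the supremum norm. For every activation function $\sigma$ on $\X$ there is a bounded Lipschitz function on $\X$ that is not the pointwise limit of any sequence from $\NN(\sigma)$.
\end{proposition}
\begin{proof}
The functions $1_{[t,1]}$, $t\in[0,1]$, span a dense subspace. So $\ell\in\X'$ is determined by the function $t\mapsto\ell(1_{[t,1]})$. This function has variation at most $\norm\ell$, and in particular it is Borel. Hence $\X'$ has cardinality $\cc$. An element $x\in\X$ is determined by its values at the rational points. So $\X$ has cardinality $\cc$, and an operator $A\in\mathcal L(\X)$ is determined by countably many functionals $x\mapsto(Ax)(q)$. It follows that there are at most $\cc$ networks, and at most $\cc$ sequences of networks.

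The functions $1_{[t,1]}$ are at mutual distance $1$. As $S$ runs through the non-empty sets of such functions, we obtain $2^\cc$ different functions $\min\{1,\dist(\cdot,S)\}$.
\end{proof}

\begin{example}
The covering property makes every open set a countable union of weakly closed sets. Talagrand \cite{Tal} proved that the Borel $\sigma$-algebras of the norm topology and of the weak topology of $\ell^\infty$ are different. Hence $\ell^\infty$ fails the covering property, and so does every space containing it, such as $L^\infty(0,1)$ and $C_b(\R)$. By Theorem~\ref{thm:criterion}, no cylindrical activation function on these spaces is sequentially universal.
\end{example}

\begin{example}
The restriction to cylindrical $\sigma$ in Theorem~\ref{thm:BV}(a) cannot be dropped. Suppose that a Banach space $\X$ has a dense subset $(x_\xi)_{\xi<\kappa}$ and contains a family $(e_\xi)_{\xi<\kappa}$ equivalent to the unit vector basis of $\ell^1(\kappa)$. This is the case for $BV(\Omega)$ and $M(\Omega)$, with $\kappa=\cc$. Take a locally finite partition of unity $(\chi_\xi)$ such that $\chi_\xi$ vanishes outside $B(x_\xi,1)$. Then $\sigma:=\sum_\xi\chi_\xi e_\xi$ is a bounded activation function.

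Given $f\in C(\X;\R)$, the Hahn--Banach theorem provides $\ell_n\in\X'$ with
\[
\ell_n(e_\xi)=\max\{-n,\min\{n,f(x_\xi/n)\}\},\qquad \xi<\kappa .
\]
The neuron $\langle\ell_n,\sigma(nx)\rangle$ is an average of truncated values of $f$ at points within $1/n$ of $x$. By Lemma~\ref{lem:local}, these neurons converge to $f$. So $\sigma$ is sequentially universal, without any additional axiom.
\end{example}

\section{Approximation for general codomain}\label{sec:codomain}

Let $\Y$ be a real Banach space. As in \cite[Sec.~3]{BDG}, a $\Y$-valued network is a finite sum $\sum_jN^j(\cdot)\,y_j$ with $N^j\in\NN(\sigma)$ and $y_j\in\Y$.

\begin{proposition}
Let $\X$ have the covering property, let $\sigma$ be separating, and let $f\in C(\X;\Y)$. There is a sequence of $\Y$-valued networks converging to $f$ uniformly on every compact set if and only if $f(\X)$ is separable.
\end{proposition}
\begin{proof}
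A sequence of networks takes its values in a separable subspace of $\Y$, so the condition is necessary. For sufficiency we may assume that $\Y$ is separable. There is then a homeomorphism $e$ of $\Y$ onto a closed subset of $\R^\N$ \cite[Thm.~4.17]{Kec}. By Dugundji's extension theorem \cite{Dug}, $e^{-1}$ extends to a continuous map $R:\R^\N\to\Y$.

Write $e\circ f=(f^1,f^2,\dots)$. By Lemma~\ref{lem:priority}, choose $h^i_n\in\mathcal R(\X')$ with $h_n^i\to f^i$ as $n\to\infty$, and put
\[
g_n:=R(h_n^1,\dots,h_n^n,0,0,\dots).
\]
Apply \eqref{eq:local} to finitely many coordinates and use the continuity of $R$ at $e(f(x))$. For each $x$ and $\varepsilon>0$ this gives a neighbourhood of $x$ on which $\norm{g_n-f(x)}\le\varepsilon$ for all large $n$. As in Lemma~\ref{lem:local}, $g_n$ converges to $f$ uniformly on compact sets.

For fixed $n$, the map $(h_n^1,\dots,h_n^n)$ takes values in a compact cube of $\R^n$. By a partition of unity, the map $R(\,\cdot\,,0,0,\dots)$ is approximated uniformly on this cube by finite sums $\sum_jF_j(\cdot)\,y_j$ with $F_j\in C(\R^n;\R)$. By \eqref{eq:calculus} and Lemma~\ref{lem:global}, there is a $\Y$-valued network within $1/n$ of $g_n$ on all of $\X$.
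\end{proof}

\section{Multi-layer neural networks}\label{sec:multi}

Following \cite[Sec.~5]{BDG}, let $\NN_L(\sigma)$ be the span of the functions
\[
x\mapsto\langle\ell,(\sigma\circ T_1\circ\dots\circ\sigma\circ T_L)(x)\rangle ,
\]
where $\ell\in\X'$ and $T_1,\dots,T_L$ are continuous affine maps of $\X$. Let $\NN_\infty(\sigma)$ be the span of all the $\NN_L(\sigma)$. The additional layers change neither the criterion nor the counterexamples.

\begin{proposition}
Let $L\in\N\cup\{\infty\}$, and define sequential universality with $\NN_L(\sigma)$ in place of $\NN(\sigma)$. Then Theorem~\ref{thm:criterion} and Proposition~\ref{prop:D} remain true. The lower bound \eqref{eq:lower} applies to all sequences in $\NN_L(\sigma_*)$. For cylindrical separating $\sigma$ on $BV(\Omega)$ or $M(\Omega)$, sequential universality is still equivalent to $(\mathrm B_\cc)$.
\end{proposition}
\begin{proof}
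Let $\sigma$ be separating, and take $v$, $\ell$ and $\varphi$ from the proof of Lemma~\ref{lem:global}. Put $\varphi_1:=\varphi$ and $\varphi_{j+1}(t):=\varphi(a_j\varphi_j(t)+c_j)$. Here $a_j,c_j$ are chosen so that the two limits of $a_j\varphi_j+c_j$ at $\pm\infty$ are points at which $\varphi$ takes different values. By induction, each $\varphi_j$ has distinct finite limits at $\pm\infty$. Use $x\mapsto(\gamma(x)+t)v$ as the innermost affine map, and the maps $y\mapsto(a_j\ell(y)+c_j)v$ in the subsequent layers. For finite $L$ this shows that $\NN_L(\sigma)$ contains $\varphi_L(\gamma(\cdot)+t)$ for all $\gamma\in\X'$ and $t\in\R$. Hence Lemma~\ref{lem:global} holds for $\NN_L(\sigma)$, and a fortiori for $\NN_\infty(\sigma)$.

If $\sigma$ is cylindrical, then $\NN_\infty(\sigma)$ consists of cylinder functions, because the innermost layer depends on finitely many functionals. So the proof of Theorem~\ref{thm:criterion} goes through. The statement about $BV(\Omega)$ and $M(\Omega)$ follows, since for these spaces the covering property is equivalent to $(\mathrm B_\cc)$.

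For $\sigma_*$, the output of the innermost layer is $\beta(\gamma(x)+t)z$ for some $\gamma$ and $t$. The remaining layers apply a continuous function to the scalar $\beta(\gamma(x)+t)$. Thus $\NN_\infty(\sigma_*)\subset\mathcal G$, and \eqref{eq:lower} applies. Finally, on $D[0,1]$ the set $\NN_\infty(\sigma)$ has cardinality at most $\cc$, so the proof of Proposition~\ref{prop:D} is unchanged.
\end{proof}

\end{document}
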